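\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tu}{\tilde u}
\newcommand{\ty}{\tilde y}
\newcommand{\tp}{\tilde p}
\newcommand{\tz}{\tilde z}

\title{Generic nondegeneracy of all stationary points and convergence rates of nonmonotone forward-backward splitting\\ in sparse semilinear elliptic control}
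\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study box-constrained tracking problems with an $L^1$ control cost and a Tikhonov parameter $\sigma\ge0$. The state equation is a monotone semilinear elliptic equation in dimension $d=2,3$, and control and observation are distributed. We prove that, for an open and dense set of desired states in $L^q$, $d<q<\infty$, there are only finitely many stationary points. Each of them, saddle points included, has regular switching surfaces and a nonsingular linearized optimality system. The main case is $\sigma=0$, in which the control is a discontinuous function of the adjoint state. No convexity, analyticity, smallness or second-order condition is assumed. For these desired states, nonmonotone forward-backward splitting with safeguarded step-sizes converges strongly to a stationary point from every feasible initial control. For $\sigma>0$ the convergence is R-linear. For $\sigma=0$ the $L^1$ error is $O(1/k)$, and an $\eps$-stationary point is found in $O(\eps^{-2/3})$ iterations. These two orders are exact whenever the initial control is Lipschitz continuous and the limit is not zero.
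\end{abstract}

\section{Introduction}

This paper deals with the optimal control problem
\begin{equation}\label{E}\tag{\textbf{E}}
\begin{aligned}
&\min_{u_a\le u\le u_b}\ \Psi(u):=\frac12\|y-z\|_{L^2(\Omega)}^2+\frac\sigma2\|u\|_{L^2(\Omega)}^2+\lambda\|u\|_{L^1(\Omega)}\\
&\text{subject to}\quad-\kappa\Delta y+f(y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,
\end{aligned}
\end{equation}
where $f$ is nondecreasing, $\lambda>0$, $\sigma\ge0$, and $z$ is the desired state, or \emph{target}. The objective is the sum of the smooth, nonconvex tracking term $\cF$ and a convex term $\cR$, which collects the control costs and the bounds. The proximal operator of $\cR$ acts pointwise. A natural method is therefore forward-backward splitting (FBS),
\begin{equation}\label{eq:fbs}
u_{k+1}=\prox_{\frac1{\alpha_k}\cR}\Big(u_k-\frac1{\alpha_k}\nabla\cF(u_k)\Big).
\end{equation}
It is usually combined with Barzilai--Borwein step-sizes \cite{BB} and the nonmonotone linesearch of Grippo, Lampariello and Lucidi \cite{GLL}, see \cite{WNF}.

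Azmi and Bernreuther \cite{AB} analyzed this method in Hilbert spaces and applied it to \eqref{E} with $f=\exp$ and $\sigma>0$. In the nonconvex case they showed that weak cluster points are stationary and that $O(\eps^{-2})$ iterations produce an $\eps$-stationary point. Their results on convergence of the whole sequence need convexity, at least locally, and their linear rates need quadratic growth as well. For \eqref{E} they obtain these properties if the adjoint state is small or $\sigma$ is large, and they point out that the underlying coercivity condition cannot hold for $\sigma=0$. In finite dimensions, convexity can be replaced by the Kurdyka--{\L}ojasiewicz property, see e.g.\ \cite{AttB,QP,GKL}. For \eqref{E}, this property would itself have to be verified.

The theory for $\sigma=0$ largely rests on hypotheses about the unknown solution. One is the structural assumption, which bounds the measure of the set where the adjoint state is close to a switching level. It holds if the gradient of the adjoint state does not vanish on the switching set \cite{DH}. Another is a second-order or growth condition \cite{C12,CWW,CW}. Hypotheses of this kind are used for discretization error estimates \cite{DH}, for rates of projected and conditional gradient methods on convex problems \cite{Dunn,PV,KW}, and for the local convergence of Newton's method \cite{WW}. Quantitative sufficient second-order conditions are given in \cite{FJ}.

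It is natural to ask whether such hypotheses hold for typical data. Generic nondegeneracy is classical in nonlinear programming \cite{SR}, in semi-algebraic optimization \cite{DIL}, and for smooth Fredholm equations \cite{Smale,ST}. For control-affine problems, the closest result known to us is due to Dom\'inguez Corella and Wachsmuth \cite{DW}. They show that, after a generic linear perturbation of the objective, the \emph{global minimizer} is unique and bang-bang. This gives neither regular switching sets nor a rate. Moreover, information on minimizers does not suffice for the global analysis of a descent method, which may approach any stationary point.

Here we treat all stationary points at once. For $\sigma>0$, the optimality system is a compact Lipschitz perturbation of a linear isomorphism, and an argument of Sard type is close at hand. The difficulty lies in the case $\sigma=0$. There the system is known to be differentiable only where the switching set is regular \cite{WW}, and this regularity is what has to be proved. In addition, the second variation has no sign at a saddle point.

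\subsection*{Contribution}
Under Assumption~\ref{ass} below, we prove the following for every $\sigma\ge0$. (i) For an open and dense set of targets in $L^q(\Omega)$, called \emph{regular}, problem \eqref{E} has finitely many stationary points and all of them are nondegenerate (Theorem~\ref{thm:generic}). (ii) For regular targets, nonmonotone FBS with trial step-sizes in a fixed compact subinterval of $(0,\infty)$ converges strongly from every feasible initial control. The rate is R-linear for $\sigma>0$. For $\sigma=0$ it is $O(1/k)$ in $L^1$ and $O(1/k^2)$ in function values. (iii) For regular targets, the bound $O(\eps^{-2})$ improves to $O(\log(1/\eps))$ for $\sigma>0$ and to $O(\eps^{-2/3})$ for $\sigma=0$, uniformly in the initial control (Theorem~\ref{thm:conv}). (iv) For $\sigma=0$, the orders $1/k$ and $\eps^{-2/3}$ are attained whenever the initial control is Lipschitz continuous and the limit is not zero. (v) For regular targets, every local minimizer satisfies a quadratic growth condition, in $L^2$ for $\sigma>0$ and in $L^1$ for $\sigma=0$.

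The proof of (i) perturbs the target twice. The first perturbation limits the flatness of the adjoint states of all stationary points simultaneously. It is random for $d=3$ and comes from a piecewise cubic function for $d=2$. It leads to a target with countably many stationary points, whose switching sets together form a compact null set. Near a null set, a perturbation of large amplitude is still small in $L^q$. We use such a perturbation to make the Hessians of all adjoint states invertible there. The remaining degeneracies are then removed by the area formula.

\subsection*{Outline of the paper}
Section~\ref{sec:problem} contains the assumptions, the notion of nondegeneracy, and the algorithm. Genericity is proved in Section~\ref{sec:generic}, and Section~\ref{sec:conv} draws the consequences for the algorithm. Two lemmas from Section~\ref{sec:generic} are proved in Appendix~\ref{app}.

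\subsection*{Notation}
We write $H:=L^2(\Omega)$, with norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$, and $|E|$ is the Lebesgue measure of a set $E$. We set $A:=-\kappa\Delta$ and $W:=H^2(\Omega)\cap H_0^1(\Omega)$, with $\|\phi\|_W:=\|A\phi\|$. The space $Y$ consists of the functions in $C(\overline\Omega)\cap C^1(\Omega)$ that vanish on $\partial\Omega$. Convergence in $Y$ means uniform convergence together with locally uniform convergence of the gradients. The positive constants $C$ and $c$ may change from line to line.

\section{Problem formulation and algorithm}\label{sec:problem}

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
For problem \eqref{E},
\begin{description}
\item[A1:] $\Omega\subset\R^d$, $d\in\{2,3\}$, is a bounded domain that is convex or of class $C^{1,1}$.
\item[A2:] $f\in C^4(\R)$ and $f'\ge0$.
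\item[A3:] $\kappa>0$, $\lambda>0$, $\sigma\ge0$, and $u_a<0<u_b$ are real numbers, and $z\in L^q(\Omega)$ with a fixed $q\in(d,\infty)$.
\end{description}
\end{assumption}

Let $\cU:=\{u\in H:u_a\le u\le u_b\}$. We have $\cR(u)=\int_\Omega g(u)\,dx$, where $g(v):=\frac\sigma2v^2+\lambda|v|$ on $[u_a,u_b]$ and $g:=\infty$ elsewhere. To a pair $(u,z)\in\cU\times L^q(\Omega)$ belong the state $y\in W$ and the adjoint state $p\in W$, given by
\[
Ay+f(y)=u,\qquad Ap+f'(y)p=z-y .
\]
It is well known that $\nabla\cF(u)=-p$, see \cite{Tr}. If $z$ is fixed, we also write $p_u$ for $p$, and we set $\partial\Psi(u):=\partial\cR(u)-p_u$. With the monotone graph $P:=(\partial g)^{-1}$, the stationary points and the stationary pairs are
\[
S_*(z):=\{u\in\cU:u\in P(p)\text{ a.e.}\},\qquad\cM:=\{(u,z):u\in S_*(z)\}.
\]
The set $S_*(z)$ is not empty, since \eqref{E} has a minimizer. The \emph{switching levels} and the \emph{switching set} are
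\[
\Lambda:=\{-\lambda+\sigma u_a,\,-\lambda,\,\lambda,\,\lambda+\sigma u_b\},\qquad\Gamma(p):=p^{-1}(\Lambda).
\]
For $\sigma>0$, the function $P$ is Lipschitz continuous and piecewise affine, with kinks in $\Lambda$. For $\sigma=0$, it takes the values $u_a,0,u_b$ on the three components of $\R\setminus\Lambda$. Since $\lambda>0$, the set $\Gamma(p)$ is a compact subset of $\Omega$ for every $p\in Y$.

We use the following standard facts \cite{GT,Gr}. The space $W$ embeds into $C^{0,1/2}(\overline\Omega)$. It embeds compactly into $C^{0,\gamma}(\overline\Omega)$, where from now on
\[
\gamma:=9/10\quad\text{if }d=2,\qquad\gamma:=1/4\quad\text{if }d=3.
\]
For measurable $0\le a\le C$, the operators $(A+a)^{-1}\colon H\to W$ are uniformly bounded. By transposition they map finite measures boundedly into $H$, and $A^{-1}\colon L^1(\Omega)\to H$ is compact. Equations with measure data are understood in this transposed sense. We also use the interior $W^{2,r}$ and Schauder estimates.

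For two pairs $\xi_i=(u_i,z_i)$, $i=1,2$, a tilde denotes the difference. Thus $\tu=u_1-u_2$, and $\ty,\tp,\tz$ are defined in the same way.

\begin{lemma}\label{lem:basic}
Let the targets range over a bounded subset of $L^q(\Omega)$. Then the following properties hold.
\begin{description}
\item[P1:] The states and adjoint states are bounded in $W$, and the states are bounded in $C^{1,1/2}$ on compact subsets of $\Omega$. If $(u_j,z_j)\rightharpoonup(u,z)$, then $y_j\to y$ and $p_j\to p$ in $Y$. The set $\cM$ is weakly sequentially closed.
\item[P2:] Any two pairs satisfy
\begin{equation}\label{eq:diff}
A\ty+a\ty=\tu,\qquad A\tp+f'(y_1)\tp+b\ty=\tz,
\end{equation}
with $a:=\int_0^1f'(y_2+s\ty)\,ds$ and $b:=1+p_2\int_0^1f''(y_2+s\ty)\,ds$. Consequently,
\[
\|\ty\|\le C\|\tu\|_1,\qquad\|\tp\|_W\le C(\|\ty\|+\|\tz\|),\qquad\|\tz\|\le C(\|\ty\|+\|\tp\|_W).
\]
\item[P3:] If both pairs belong to $\cM$, then $0\le(\tu,\tp)\le C(\|\ty\|+\|\tz\|)^2$ and $(\tz,\ty)\ge-C\|\ty\|^2$.
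\end{description}
\end{lemma}

\begin{proof}
The states are uniformly bounded by the maximum principle, and the bounds in P1 follow from elliptic regularity. The adjoint states are also bounded in $W^{2,q}_{\rm loc}(\Omega)$, which embeds compactly into $C^1_{\rm loc}(\Omega)$ because $q>d$. The convergence follows by compactness and uniqueness of solutions. The set $\cM$ is closed because the graph of $\partial\cR$ is weakly-strongly sequentially closed. P2 is obtained by subtracting the equations.

In P3 we have $(\tu,\tp)\ge0$ since $P$ is monotone. The upper bound follows from $(\tu,\tp)=(\ty,(A+a)\tp)$. Finally,
\[
(\tz,\ty)=(\tu,\tp)+\big((f'(y_1)-a)\tp+b\ty,\ty\big),
\]
where $|f'(y_1)-a|\le C|\ty|$ and $|\tp|+|b|\le C$.
\end{proof}

A point $x\in\Gamma(p)$ is called \emph{flat} if $\nabla p(x)=0$, and $p\in Y$ is called \emph{transversal} if it has no flat point. For transversal $p$ we define the finite measure
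\[
\mu_p:=P'(p)\,dx\quad(\sigma>0),\qquad
\mu_p:=\frac{u_b}{|\nabla p|}\,\mathcal H^{d-1}\big|_{\{p=\lambda\}}+\frac{|u_a|}{|\nabla p|}\,\mathcal H^{d-1}\big|_{\{p=-\lambda\}}\quad(\sigma=0).
\]
For $\sigma=0$, the next lemma is an interior version of the differentiability of the signum function proved in \cite{WW}.

\begin{lemma}\label{lem:lin}
A transversal $p^*$ has a neighborhood in $Y$ whose elements $p$ are transversal and satisfy
\begin{equation}\label{eq:struct}
|\{\dist(p,\Lambda)\le t\}|\le Ct\quad(t>0),\qquad\mu_p(\Omega)\le C,\qquad\|P(p)-P(p^*)\|_1\le C\|p-p^*\|_\infty .
\end{equation}
If $p_j\to p^*$ in $Y$, then $\mu_{p_j}\to\mu_{p^*}$ weakly-$*$. If in addition $(p_j-p^*)/\eps_j\to\dot p$ uniformly for some $\eps_j>0$, then $(P(p_j)-P(p^*))/\eps_j\to\dot p\,\mu_{p^*}$ weakly-$*$.
\end{lemma}

\begin{proof}
We cover $\Gamma(p^*)$ by finitely many open boxes with closures in $\Omega$. They are chosen such that, on the closure of each box, $p^*$ attains only one level $\ell\in\Lambda$, some $\partial_ip^*$ does not vanish, and $p^*-\ell$ has strictly opposite signs on the two faces orthogonal to the $i$th axis. These properties persist on a convex neighborhood of $p^*$. On it, $\dist(p,\Lambda)\ge c$ outside a fixed compact subset of the union of the boxes. Transversality and the first estimate follow, the latter by integration along the $i$th axis.

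In each box, $\{p=\ell\}$ is a graph $x_i=\psi_p(x')$. For $\sigma=0$ and continuous $\phi$ supported in the box, $\int\phi\,d\mu_p$ equals the jump of $P$ at $\ell$ times $\int(\phi/|\partial_ip|)(x',\psi_p(x'))\,dx'$. With a partition of unity we see that $p\mapsto\mu_p$ is bounded and weakly-$*$ continuous. For $\sigma>0$, this follows by dominated convergence. Moreover,
\[
\int_\Omega\phi\,(P(p)-P(p^*))\,dx=\int_0^1\!\!\int\phi\,(p-p^*)\,d\mu_{p^*+s(p-p^*)}\,ds\qquad\text{for }\phi\in C(\overline\Omega).
\]
For $\sigma>0$ this is the chain rule. For $\sigma=0$ it follows by implicit differentiation of the graphs with respect to $s$. The identity implies the remaining claims.
\end{proof}

\begin{definition}\label{def:nondeg}
A pair $(u,z)\in\cM$, or the stationary point $u$, is \emph{nondegenerate} if $p$ is transversal and the linearized optimality system
\begin{equation}\label{eq:lin}
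(A+f'(y))\dot y=\dot p\,\mu_p,\qquad(A+f'(y))\dot p+(1+f''(y)p)\dot y=0
\end{equation}
has only the trivial solution $(\dot y,\dot p)\in H\times W$. Otherwise it is \emph{degenerate}. A target $z$ is \emph{regular} if all points of $S_*(z)$ are nondegenerate.
\end{definition}

In a nontrivial solution of \eqref{eq:lin}, both components are nonzero. For $\sigma=0$, a nondegenerate stationary point takes only the values $u_a,0,u_b$. It switches across compact $C^1$ hypersurfaces, and the first estimate in \eqref{eq:struct} is the structural assumption.

\begin{lemma}\label{lem:nondeg}
\begin{enumerate}[label=(\roman*)]
\item The set of degenerate pairs is weakly sequentially closed.
\item If $u^*\in S_*(z)$ is nondegenerate, then all $u$ in a weak neighborhood of $u^*$ in $\cU$ satisfy
\begin{equation}\label{eq:fix}
\|u-u^*\|_1\le C\|u-P(p_u)\|_1 .
\end{equation}
\end{enumerate}
\end{lemma}

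\begin{proof}
(i) Let degenerate pairs converge weakly to a pair whose adjoint state is transversal. Then the $p_j$ are transversal for large $j$, so the systems \eqref{eq:lin} have solutions with $\|\dot p_j\|_\infty=1$. These are bounded in $H\times W$. Along a subsequence they converge weakly, and $\dot p_j$ converges uniformly. By Lemma~\ref{lem:lin}, the limit is a nontrivial solution of \eqref{eq:lin} for the limit pair.

(ii) The weak topology of $\cU$ is metrizable. If the claim fails, there are $u_j\rightharpoonup u^*$ with $\eps_j:=\|u_j-u^*\|_1>0$ and $\|u_j-P(p_j)\|_1=o(\eps_j)$. By P2, along a subsequence, $(y_j-y^*)/\eps_j\rightharpoonup\dot y$ in $H$, and $(p_j-p^*)/\eps_j\to\dot p$ weakly in $W$ and uniformly. By Lemma~\ref{lem:lin}, $(u_j-u^*)/\eps_j\to\dot p\,\mu_{p^*}$ weakly-$*$. Passing to the limit in \eqref{eq:diff} gives \eqref{eq:lin}, so $\dot p=0$. Now \eqref{eq:struct} yields
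\[
\eps_j\le\|u_j-P(p_j)\|_1+C\|p_j-p^*\|_\infty=o(\eps_j),
\]
which is a contradiction.
\end{proof}

We finally recall the method of \cite{AB}. The gradient mapping is
\[
\cG_\alpha(u):=\alpha\big(u-\prox_{\frac1\alpha\cR}(u+\tfrac1\alpha p_u)\big).
\]
An iterate $u_k$ is called $\eps$-stationary if $\|\cG_{\alpha_k}(u_k)\|\le\eps$.

\begin{algorithm}[Nonmonotone FBS]\label{alg}
Fix $\delta\in(0,1)$, $\eta>1$, $m_{\max}\in\N_0$, $0<\alpha_{\inf}<\alpha_{\sup}$, and $u_0\in\cU$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose a trial value $\alpha_{{\rm int},k}\in[\alpha_{\inf},\alpha_{\sup}]$.
\item Let $\alpha_k$ be the first of the numbers $\alpha_{{\rm int},k}\,\eta^i$, $i\in\N_0$, for which the point $u_{k+1}$ from \eqref{eq:fbs} satisfies
\begin{equation}\label{eq:ls}
\Psi(u_{k+1})\le M_k-\frac{\delta}{\alpha_k}\|\cG_{\alpha_k}(u_k)\|^2,\qquad M_k:=\max_{0\le j\le\min\{k,m_{\max}\}}\Psi(u_{k-j}).
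\end{equation}
\end{enumerate}
\end{algorithm}

The trial values are arbitrary, so all safeguarded Barzilai--Borwein rules of \cite{AB} are covered. If an iterate is stationary, the sequence is constant from then on.

\section{Generic nondegeneracy}\label{sec:generic}

Our main task is to approximate a given $\bar z\in C_c^\infty(\Omega)$ by regular targets. Let $\cB$ be the closed unit ball of $L^q(\Omega)$ around $\bar z$. By P1, there are smooth open sets $\Omega_0\Subset\Omega_1\Subset\Omega_2\Subset\Omega$ such that
\begin{equation}\label{eq:Om0}
|p|<\lambda/2\quad\text{on }\overline\Omega\setminus\Omega_0\qquad\text{for all }(u,z)\in\cU\times\cB .
\end{equation}

\subsection{Reduction to finite dimensions}

Let $e_1,e_2,\dots$ be an orthonormal basis of eigenfunctions of $A$, with $e_1>0$ in $\Omega$. Let $\Pi_n$ be the orthogonal projection onto $V_n:=\operatorname{span}\{e_1,\dots,e_n\}$, and set $\Pi_n^\perp:=I-\Pi_n$. By compactness,
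\[
\tau_n:=\|A^{-1}\Pi_n^\perp\|_{H\to C^{0,\gamma}(\overline\Omega)}\to0 .
\]
A \emph{Hilbert cube} of size $\eps\le1$ around $z_0$ is a set
\[
\cZ=\Big\{z_0+\sum_jt_je_j:|t_j|\le\eps_j\Big\},\qquad\eps_j>0,\quad\sum_j\eps_j\big(\|e_j\|_q+\|e_j\|_{C^3(\overline\Omega_2)}\big)\le\eps .
\]
It is compact in $L^q(\Omega)$. We equip it with the probability measure under which the $t_j$ are independent and uniformly distributed. An \emph{$n$-slice} is a translate of $V_n$. By Fubini's theorem, a Borel subset of $\cZ$ is a null set if, for some $n$, it meets every $n$-slice in a Lebesgue null set. We put
\[
X(\cZ):=\{(u,z)\in\cM:z\in\cZ\}.
\]
With the weak topology for $u$, this is a compact metrizable space.

\begin{lemma}\label{lem:red}
Let $\cZ\subset\cB$ be a Hilbert cube, let $X\subset X(\cZ)$ be closed, and let $L>0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose that all $\xi_1,\xi_2\in X$ satisfy
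\begin{equation}\label{eq:T}
|(\tu,\phi)|\le L\|\phi\|_{C^{0,\gamma}(\overline\Omega)}\big(\|\ty\|+\|\tz\|\big)\qquad\text{for all }\phi\in W .
\end{equation}
Then, for almost every $z\in\cZ$, there are only finitely many $u$ with $(u,z)\in X$.
\item Suppose that all $\xi_1,\xi_2\in X$ satisfy
\begin{equation}\label{eq:L}
\|\tu\|_1\le L\|\tp\|_W .
\end{equation}
Then there are $C>0$ and $\tau_n'\to0$ such that, for all large $n$ and all $\xi_1,\xi_2\in X$ with $\tz\in V_n$,
\begin{equation}\label{eq:red}
\|\Pi_n^\perp A\tp\|\le\tau_n'\|\tp\|_W,\qquad\|\tp\|_W+\|\tu\|_1+\|\tz\|\le C\|\Pi_nA\tp\| .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use a parametrization of the type introduced by Minty \cite{Minty}. By P3, there is $M>0$ with $(\tz+M\ty,\ty)\ge\|\ty\|^2$. Hence
\[
\|\ty\|+\|\tz\|\le(M+2)\|\tz+M\ty\| .
\]
We test the first equation in \eqref{eq:diff} with $A^{-1}\Pi_n^\perp\ty$ and use \eqref{eq:T}. This gives $\|\Pi_n^\perp\ty\|\le C\tau_n(\|\ty\|+\|\tz\|)$. For large $n$ and $\tz\in V_n$, the two estimates imply
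\[
\|\ty\|+\|\tz\|\le2(M+2)\|\Pi_n(\tz+M\ty)\| .
\]
Consider the pairs of $X$ whose target lies in a given $n$-slice. The map $\xi\mapsto\Pi_n(z+My)$ sends them injectively onto a compact set $S\subset V_n$, and the target is a Lipschitz function $\Phi$ on $S$. We extend $\Phi$ to a Lipschitz map from $V_n$ to the slice. The area formula \cite{EG} gives
\[
\int\#(S\cap\Phi^{-1}(z))\,dz=\int_S|\det D\Phi|<\infty,
\]
so almost all fibers in the slice are finite. For each $k$, the set of targets whose fiber has at least $k$ points is $\sigma$-compact. The targets with infinite fiber therefore form a Borel set, and Fubini's theorem applies.

(ii) If $\tz\in V_n$, then $\Pi_n^\perp A\tp=-\Pi_n^\perp(f'(y_1)\tp+b\ty)$. By \eqref{eq:diff} and \eqref{eq:L}, we have $\|A\ty\|_1\le C\|\tp\|_W$. Thus $\ty/\|\tp\|_W$ and $\tp/\|\tp\|_W$ range over a relatively compact subset of $H$ when $\tp\neq0$. The coefficients $f'(y_1)$ and $b$ range over a relatively compact subset of $C(\overline\Omega)$. Since $\Pi_n^\perp\to0$ uniformly on compact sets, the first estimate follows. For $\tau_n'\le1/2$ it gives $\|\tp\|_W\le2\|\Pi_nA\tp\|$. The second estimate now follows from \eqref{eq:L} and P2.
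\end{proof}

\subsection{Targets with countably many stationary points}

Estimate \eqref{eq:T} is compatible with flat points, provided that they are not too flat.

\begin{definition}
A function $p\in Y$ is \emph{thin} if there are a finite set $Z\subset\Omega$ and $C>0$ such that the weight $\varrho:=\min\{1,\dist(\cdot,Z)^\gamma\}$ satisfies
\[
\int_{\{\dist(p,\Lambda)\le t\varrho\}}\varrho\,dx\le Ct\qquad\text{for all }t>0 .
\]
Here $\varrho=1$ if $Z$ is empty.
\end{definition}

The switching set of a thin function is a null set. The next two lemmas make all adjoint states thin at the same time.

\begin{lemma}\label{lem:3d}
There is $w\in C^{2,1/28}([0,1]^3)$ with the following property. For every $v\in C^3([0,1]^3)$ there is $C>0$ such that $|\{|w+v-\ell|\le t\}|\le Ct$ for all $\ell\in\R$ and $t>0$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:3d}.
\end{proof}

In the plane, such an estimate already fails at a nondegenerate saddle, and another construction is needed. Let $\omega\in C^{1,1}(\R)$ be given by
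\[
\omega(s)=\tfrac12s(s-1)\quad\text{on }[0,1],\qquad\omega(s+1)=-\omega(s).
\]
Then $\omega''=(-1)^j$ on $(j,j+1)$, and the primitive $\omega_1(s):=\int_0^s\omega$ is periodic. For $h>0$, the closed cubes of the grid $h\mathbb Z^d$ are called \emph{cells}.

\begin{lemma}\label{lem:2d}
Let $d=2$ and $w(x):=Nh^3\big(\omega_1(x_1/h)+\omega_1(x_2/h)\big)$. There is $N>0$ such that the following holds for all small $h>0$. If $\cZ\subset\cB$ is a Hilbert cube around $\bar z-\kappa\Delta w$, then the adjoint state of every pair in $X(\cZ)$ is thin.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:2d}.
\end{proof}

\begin{proposition}\label{prop:count}
Every $L^q$-neighborhood of $\bar z$ contains a target $z_0$ that is of class $C^{0,1/28}$ on $\overline\Omega_2$ and for which
\[
K:=\bigcup_{u\in S_*(z_0)}\Gamma(p_u)
\]
is a compact null set.
\end{proposition}

\begin{proof}
We first find a Hilbert cube $\cZ\subset\cB$ in the given neighborhood such that all adjoint states of $X(\cZ)$ are thin. For $d=2$, we use Lemma~\ref{lem:2d} and note that $\|\Delta w\|_\infty\le CNh$. For $d=3$, we rescale the function $w$ of Lemma~\ref{lem:3d} to a cube containing $\Omega$ and multiply it by a small positive number. This preserves its property. Let $\cZ$ be a small Hilbert cube around $\bar z-\kappa\Delta w$. For $z=\bar z-\kappa\Delta w+\zeta\in\cZ$, the function $v:=p-w$ solves
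\begin{equation}\label{eq:v}
-\kappa\Delta v=\bar z+\zeta-y-f'(y)p .
\end{equation}
Since $z$ is H\"older continuous in $\Omega_2$, we have $p\in C^2(\Omega_2)$. The right-hand side of \eqref{eq:v} is thus in $C^{1,1/2}_{\rm loc}(\Omega_2)$, and $v\in C^3(\Omega_2)$. We cut $v$ off outside $\Omega_0$ and apply Lemma~\ref{lem:3d}. Together with \eqref{eq:Om0}, it shows that $p$ is thin with $Z=\emptyset$. In both dimensions, all targets in $\cZ$ are of class $C^{0,1/28}$ on $\overline\Omega_2$.

Next, we show that for every $\xi_1\in X(\cZ)$ there is $L$ such that \eqref{eq:T} holds for all $\xi_2\in X(\cZ)$. For $\sigma>0$, this follows from $\|\tu\|\le\|\tp\|/\sigma$ and P2. Let $\sigma=0$, let $Z$ and $\varrho$ belong to $p_1$, and put $D:=\dist(p_1,\Lambda)$. Where $\tu\ne0$, the closed interval between $p_1$ and $p_2$ contains a switching level. Hence $\tu\tp\ge D|\tu|$ almost everywhere. Splitting $\Omega$ into $\{D>t\varrho\}$ and its complement, we obtain
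\[
t\int_\Omega\varrho|\tu|\,dx\le(\tu,\tp)+Ct^2\qquad\text{for all }t>0.
\]
We divide by $t$, minimize over $t$, and use P3. The result is
\[
\int_\Omega\varrho|\tu|\,dx\le C(\|\ty\|+\|\tz\|).
\]
This proves \eqref{eq:T} for all $\phi$ that vanish on $Z$. For $x\in Z$, choose $\chi_x\in C_c^\infty(\Omega)$ that equals $1$ at $x$ and $0$ on $Z\setminus\{x\}$. Then $\phi-\sum_{x\in Z}\phi(x)\chi_x$ vanishes on $Z$, and $|(\tu,\chi_x)|=|(\ty,(A+a)\chi_x)|\le C\|\ty\|$. So \eqref{eq:T} holds for all $\phi\in W$.

For $L\in\N$, let $X_L$ be the set of all $\xi_1$ for which the constant $L$ works. These sets are closed and cover $X(\cZ)$. By Lemma~\ref{lem:red}(i), the set $S_*(z_0)$ is at most countable for almost every $z_0\in\cZ$. For such $z_0$, the set $K$ is a countable union of null sets. It is compact by P1.
\end{proof}

\subsection{Removing the remaining degeneracies}

We need an elementary sublevel estimate. Let $Q$ be a cube, and let $p\in C^1(Q)$ have at most three intervals of monotonicity on each axis-parallel segment of $Q$. Then every ball $B_r$ of radius $r$ satisfies
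\begin{equation}\label{eq:sub}
\big|\{x\in Q\cap B_r:|p(x)-\ell|\le t,\ |\nabla p(x)|\ge\vartheta\}\big|\le Cr^{d-1}t/\vartheta .
\end{equation}
Indeed, at each point of this set some $|\partial_ip|$ is at least $\vartheta/\sqrt d$. On each segment in direction $i$, the integral of $|\partial_ip|$ over $\{|p-\ell|\le t\}$ is at most $6t$.

\begin{proposition}\label{prop:dense}
Every $L^q$-neighborhood of $\bar z$ contains a regular target.
\end{proposition}

\begin{proof}
We may assume that the neighborhood is an open subset of $\cB$. Let $z_0$ and $K\subset\Omega_0$ be given by Proposition~\ref{prop:count}.

\emph{Step 1: Invertible Hessians.} Let $\chi\in C_c^\infty(\Omega_0)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $K$. For $B>0$ we define
\[
w_h(x):=2Bh^2\chi(x)\sum_{i=1}^d\omega(x_i/h).
\]
Suppose that $\cZ\subset\cB$ is a Hilbert cube around $z_0+Aw_h$. For a pair with target $z_0+Aw_h+\zeta\in\cZ$, the function $v:=p-w_h\in W$ solves
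\[
Av=z_0+\zeta-y-f'(y)p .
\]
By P1, the right-hand side is bounded in $H$ and in $C^{0,1/28}(\overline\Omega_2)$, independently of $B$, $\chi$, and $h$. Hence $v$ is bounded in $C^{2,1/28}(\overline\Omega_1)$ in the same sense. We fix $B$ as a bound for the spectral norm of $D^2v$ on $\Omega_1$.

For small $h$, we have $|Aw_h|\le2B\kappa(d+1)$, and $Aw_h$ vanishes outside $\supp\chi$. Since $K$ is a compact null set, we can choose $\chi$ such that $\|Aw_h\|_q$ is as small as we wish for all small $h$. In particular, small Hilbert cubes around $z_0+Aw_h$ lie in the given neighborhood.

Let $E\supset K$ be an open set whose closure lies in the interior of $\{\chi=1\}$. We have $Aw_h\rightharpoonup0$ in $L^q(\Omega)$ as $h\to0$. Therefore we can fix a small $h$, a small Hilbert cube $\cZ$ around $z_0+Aw_h$, and $c>0$ such that
\begin{equation}\label{eq:E}
\dist(p,\Lambda)\ge c\quad\text{on }\overline\Omega\setminus E\qquad\text{for all pairs in }X(\cZ).
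\end{equation}
Otherwise, P1 would produce a point of $S_*(z_0)$ whose switching set is not contained in $E$. We may also assume that $\chi=1$ on all cells that meet $\overline E$. Only these cells are considered below. On such a cell $Q$, the matrix $D^2w_h$ is constant and diagonal, with entries $\pm2B$. Thus every adjoint state of $X(\cZ)$ satisfies
\begin{equation}\label{eq:hess}
B|x-x'|\le|\nabla p(x)-\nabla p(x')|\le3B|x-x'|\qquad\text{for }x,x'\in Q .
\end{equation}
It is also strictly convex or strictly concave on axis-parallel segments of $Q$, so \eqref{eq:sub} applies.

\emph{Step 2: Stratification.} Let $J$ be a set of pairs $(Q,\ell)$, where $Q$ is a cell and $\ell\in\Lambda$, and let $m\in\N$. We denote by $X_{J,m}$ the set of all elements of $X(\cZ)$ such that
\begin{itemize}
\item for $(Q,\ell)\in J$, there is $x\in Q$ with $p(x)=\ell$ and $\nabla p(x)=0$;
\item for $(Q,\ell)\notin J$, we have $|p-\ell|+|\nabla p|\ge1/m$ on $Q$.
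\end{itemize}
These countably many sets are closed and cover $X(\cZ)$. We claim that \eqref{eq:L} holds on each of them, with a constant that depends on the set.

Only $\sigma=0$ needs a proof. Let $\xi_1,\xi_2\in X_{J,m}$ and $\eps:=\|\tp\|_W$. The switching sets are null sets and $\cU$ is bounded, so we may assume that $\eps$ is positive and small. Up to a null set, $\{\tu\ne0\}$ is contained in the union of the sets $\{|p_1-\ell|\le|\tp|\}$, $\ell\in\Lambda$. By \eqref{eq:E}, these lie in $E$. For $(Q,\ell)\notin J$, the part in $Q$ has measure at most $C\eps$ by \eqref{eq:sub}.

Let $(Q,\ell)\in J$, and let $x^1,x^2\in Q$ be the corresponding flat points of $p_1,p_2$. The function $w_h$ cancels in $\tp$, so $\tp$ is bounded in $C^{2,1/28}(Q)$. Interpolation with $\|\tp\|_\infty\le C\eps$ gives $|\nabla\tp|\le C\eps^{29/57}$ on $Q$. By \eqref{eq:hess}, we have $B|x^1-x^2|\le|\nabla p_2(x^1)|=|\nabla\tp(x^1)|$. Therefore
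\begin{equation}\label{eq:pin}
|\tp(x^1)|=|p_2(x^2)-p_2(x^1)|\le C|x^1-x^2|^2\le C\eps^{1+1/57}.
\end{equation}
On the shell $\{x\in Q:r\le|x-x^1|\le2r\}$ it follows that
\[
|\tp|\le C\eps(\eps^{1/57}+r^{1/2}),\qquad|\nabla p_1|\ge Br .
\]
By \eqref{eq:sub}, this shell contributes at most $C\eps r^{d-2}(\eps^{1/57}+r^{1/2})$. We sum over the $O(\log(1/\eps))$ radii $r=2^i\sqrt\eps\le\operatorname{diam}Q$, $i\ge0$, and add the measure of the ball of radius $\sqrt\eps$. Since $d\ge2$, the total is at most $C\eps$. This proves the claim.

Now fix $J$, $m$, a large $n$, and an $n$-slice. By Lemma~\ref{lem:red}(ii), the map $\pi(\xi):=\Pi_nAp$ sends the pairs of $X_{J,m}$ with target in the slice homeomorphically onto a compact set $S\subset V_n$. The target is a Lipschitz function $\Phi$ on $S$.

\emph{Step 3: The case $J\ne\emptyset$.} For $x\in\overline\Omega_0$, let $G_x\in H$ be defined by $(G_x,A\phi)=\phi(x)$ for all $\phi\in W$. Then
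\[
\|G_x\|\le C,\qquad\|\Pi_nG_x\|\ge(G_x,e_1)=(A^{-1}e_1)(x)\ge c_1>0,
\]
uniformly in $x$ and $n$. Take two points $\pi(\xi_1),\pi(\xi_2)$ of $S$ with difference $\tilde\pi$, and let $x^1$ be as in \eqref{eq:pin}. By \eqref{eq:red} and \eqref{eq:pin},
\[
|(\Pi_nG_{x^1},\tilde\pi)|\le|\tp(x^1)|+C\|\Pi_n^\perp A\tp\|\le C\big(\|\tilde\pi\|^{1/57}+\tau_n'\big)\|\tilde\pi\| .
\]
If $n$ is large and $\tilde\pi$ is small, the right-hand side is at most $\frac{c_1}2\|\tilde\pi\|$. Thus, near each of its points, $S$ avoids an open cone with vertex at that point. So $S$ has no point of density one, and $S$ and $\Phi(S)$ are Lebesgue null sets. Consequently, the targets of $X_{J,m}$ form a compact null set in $\cZ$.

\emph{Step 4: The case $J=\emptyset$.} Here all adjoint states are transversal. By Lemma~\ref{lem:lin} and compactness, the masses $\mu_p(\Omega)$ are bounded on $X_{\emptyset,m}$. Let $\xi_1$ be degenerate, and let $(\dot y,\dot p)$ solve \eqref{eq:lin} with $\|\dot y\|=1$. Then $\|\dot p\|_W\le C$, so $A\dot y$ is a measure of total variation at most $C$. Hence $\|\Pi_n^\perp\dot y\|\le C\tau_n$. We can therefore choose $n$, independently of $\xi_1$, such that $\Pi_n\dot y\ne0$.

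Let $\pi(\xi_2)\to\pi(\xi_1)$ in $S$. In \eqref{eq:diff}, we then have $a\to f'(y_1)$ and $b\to1+f''(y_1)p_1$ uniformly, and $\|\ty\|\le C\|\tp\|_W$. Using \eqref{eq:diff} and \eqref{eq:lin}, we obtain
\[
(\tz,\dot y)=\int\tp\,\dot p\,d\mu_{p_1}+(b\ty,\dot y)=\int\tp\,\dot p\,d\mu_{p_1}-(\tu,\dot p)+o(\|\tp\|_W).
\]
The quotients $\tp/\|\tp\|_W$ are relatively compact in $C(\overline\Omega)$. By Lemma~\ref{lem:lin}, the first two terms on the right therefore cancel up to $o(\|\tp\|_W)$. Since $\tz\in V_n$, we arrive at
\[
(\tz,\Pi_n\dot y)=o(\|\tilde\pi\|).
\]
Extend $\Phi$ to a Lipschitz map on $V_n$. If $\pi(\xi_1)$ is a density point of $S$ at which $\Phi$ is differentiable, then the range of $D\Phi(\pi(\xi_1))$ is orthogonal to $\Pi_n\dot y$. Hence $\det D\Phi=0$ at almost every degenerate point of $S$. By the area formula, the targets of these points form a null set in the slice. The targets of the degenerate pairs in $X_{\emptyset,m}$ form a compact set by Lemma~\ref{lem:nondeg}(i). This set is therefore a null set in $\cZ$.

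Taking the union over $J$ and $m$, we conclude that almost every target in $\cZ$ is regular.
\end{proof}

We can now state the main result.

\begin{theorem}[Generic nondegeneracy]\label{thm:generic}
Suppose that Assumption~\ref{ass} holds. Then the regular targets form an open and dense subset of $L^q(\Omega)$. For every regular target $z$, the set $S_*(z)$ is finite.
\end{theorem}

\begin{proof}
Density follows from Proposition~\ref{prop:dense}, since $C_c^\infty(\Omega)$ is dense in $L^q(\Omega)$. Let $z_j\to z$, and let $u_j\in S_*(z_j)$ be degenerate. A subsequence of $\{u_j\}_j$ converges weakly, and by Lemma~\ref{lem:nondeg}(i) its limit is a degenerate point of $S_*(z)$. This proves openness. For regular $z$, estimate \eqref{eq:fix} shows that all points of the weakly compact set $S_*(z)$ are weakly isolated. So this set is finite.
\end{proof}

\section{Convergence and complexity analysis}\label{sec:conv}

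In this section the target $z$ is regular and $S_*:=S_*(z)$. Constants may depend on $z$. We set
\[
\theta:=2\quad\text{if }\sigma>0,\qquad\theta:=4/3\quad\text{if }\sigma=0 .
\]

\subsection{Error bounds and quadratic growth}

\begin{lemma}\label{lem:eb}
Let $z$ be regular. There is $C>0$ such that, for every $u\in\cU$ and $w\in\partial\Psi(u)$, some $u^*\in S_*$ satisfies
\begin{equation}\label{eq:eb}
\|u-u^*\|_1\le C\|w\|^{\theta/2},\qquad|\Psi(u)-\Psi(u^*)|\le C\|w\|^\theta .
\end{equation}
If $\sigma=0$, then also
\begin{equation}\label{eq:supp}
|\{u\notin P(p_u)\}|\le C\|w\|^{2/3}.
\end{equation}
\end{lemma}

\begin{proof}
If $w_j\in\partial\Psi(u_j)$ and $w_j\to0$, then every weak cluster point of $\{u_j\}_j$ is stationary. Hence, if $\|w\|$ is below a fixed threshold, $u$ lies in a weak neighborhood of some $u^*\in S_*$ on which \eqref{eq:struct} and \eqref{eq:fix} hold. Above the threshold, the claims follow from the boundedness of $\cU$ and of $\Psi$ on $\cU$. We thus consider the first case. Note that $u\in P(p_u+w)$ almost everywhere.

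For $\sigma>0$, we have $\|u-P(p_u)\|\le\|w\|/\sigma$. By \eqref{eq:fix} and P2,
\begin{equation}\label{eq:eb2}
\|u-u^*\|\le\sigma^{-1}\big(\|w\|+\|p_u-p_{u^*}\|\big)\le C\|w\| .
\end{equation}
For $\sigma=0$, we have $|w|\ge\dist(p_u,\Lambda)$ on $\{u\notin P(p_u)\}$. By \eqref{eq:struct}, the measure of this set is at most $Ct+\|w\|^2/t^2$ for every $t>0$, which gives \eqref{eq:supp}. It is also at most $C\|w\|_\infty$. With \eqref{eq:fix} we obtain
\begin{equation}\label{eq:eb1}
\|u-u^*\|_1\le C\min\{\|w\|^{2/3},\|w\|_\infty\}.
\end{equation}

It remains to estimate the function values. By convexity,
\[
(p_{u^*},u-u^*)\le\cR(u)-\cR(u^*)\le(p_u+w,u-u^*).
\]
By P2, the map $u\mapsto p_u$ is Lipschitz continuous on $\cU$ from $L^1$ to $L^\infty$. Therefore
\begin{equation}\label{eq:val}
-C\|u-u^*\|_1^2\le\Psi(u)-\Psi(u^*)\le\|w\|\,\|u-u^*\|+C\|u-u^*\|_1^2 .
\end{equation}
For $\sigma>0$ we insert \eqref{eq:eb2}. For $\sigma=0$ we use $\|u-u^*\|^2\le C\|u-u^*\|_1$ and \eqref{eq:eb1}.
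\end{proof}

The next corollary provides, for regular targets, the growth condition discussed in \cite[Section~4.3]{AB} and its substitute for $\sigma=0$. Local minimality refers to the norm of $H$ or, equivalently on $\cU$, to that of $L^1(\Omega)$.

\begin{corollary}
Let $z$ be regular, and let $u^*$ be a local minimizer of \eqref{E}. Put $r:=2$ if $\sigma>0$ and $r:=1$ if $\sigma=0$. Then
\[
\Psi(u)\ge\Psi(u^*)+c\|u-u^*\|_r^2\qquad\text{for all }u\in\cU\text{ close to }u^*.
\]
\end{corollary}

\begin{proof}
Let $u^*$ be minimal on the closed $L^r$-ball of $\cU$ with center $u^*$ and a small radius $r_0$. Let $0<s:=\|u-u^*\|_r\le r_0/2$ and $e>\Psi(u)-\Psi(u^*)$. Ekeland's principle \cite{Ek} gives a point $\hat u$ with $\|\hat u-u\|_r\le s/2$ that minimizes $\Psi+(2e/s)\|\cdot-\hat u\|_r$ on the ball. The ball constraint is not active at $\hat u$. Hence $\hat u$ minimizes the convex function $\cR-(p_{\hat u},\cdot)+(2e/s)\|\cdot-\hat u\|_r$. By the sum rule, there is $w\in\partial\Psi(\hat u)$ whose norm in the dual of $L^r$ is at most $2e/s$. For small $r_0$, estimate \eqref{eq:eb2} or \eqref{eq:eb1} applies to $\hat u$ and $u^*$. It yields $s/2\le\|\hat u-u^*\|_r\le Ce/s$.
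\end{proof}

\subsection{Global convergence, rates, and complexity}

\begin{theorem}\label{thm:conv}
Suppose that Assumption~\ref{ass} holds and that $z$ is regular. Let $\{u_k\}_k$ be generated by Algorithm~\ref{alg} from any $u_0\in\cU$. Then the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item The sequence converges to some $u^*\in S_*$, strongly in $L^r(\Omega)$ for every $r<\infty$.
\item If $\sigma>0$, then $\|u_k-u^*\|$ and $|\Psi(u_k)-\Psi(u^*)|$ tend to zero R-linearly. If $\sigma=0$, then
\[
\|u_k-u^*\|_1=O(k^{-1}),\qquad|\Psi(u_k)-\Psi(u^*)|=O(k^{-2}).
\]
\item For $0<\eps\le1/2$, an $\eps$-stationary iterate is reached after at most $C\log(1/\eps)$ iterations if $\sigma>0$, and after at most $C\eps^{-2/3}$ iterations if $\sigma=0$. Here $C$ is independent of $u_0$ and of the trial values.
\item Let $\sigma=0$, let $u_0$ be Lipschitz continuous, and let $u^*\ne0$. Then there is $c>0$ such that
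\[
\|u_k-u^*\|_1\ge ck^{-1},\qquad\|\cG_{\alpha_k}(u_k)\|\ge ck^{-3/2}\qquad\text{for all }k\ge1.
\]
\end{enumerate}
The constants in (ii) and (iv) may depend on the sequence.
\end{theorem}

\begin{proof}
We begin with some estimates from \cite[Lemmas 2--4]{AB}. By P2, $\nabla\cF$ is Lipschitz continuous on the convex set $\cU$, say with constant $L$. The descent lemma shows that \eqref{eq:ls} holds as soon as $\alpha_k\ge L/(2(1-\delta))$. So the linesearch is well defined, and $\alpha_{\inf}\le\alpha_k\le\bar\alpha$ with a constant $\bar\alpha$. Let $s_k:=\|u_{k+1}-u_k\|$, so that $\|\cG_{\alpha_k}(u_k)\|=\alpha_ks_k$. Then
\[
w_{k+1}:=\alpha_k(u_k-u_{k+1})+p_{u_k}-p_{u_{k+1}}\in\partial\Psi(u_{k+1}),\qquad\|w_{k+1}\|\le Cs_k .
\]
Since the proximal operator is nonexpansive, $s_{k+1}\le\|w_{k+1}\|/\alpha_{k+1}\le Cs_k$.

The sequence $\{M_k\}_k$ is nonincreasing. Put $\bar m:=m_{\max}+1$ and $a_l:=M_{l\bar m}$. For $l\ge1$, choose $\nu(l)\in((l-1)\bar m,l\bar m]$ with $a_l=\Psi(u_{\nu(l)})$, and let $t_l:=s_{\nu(l)-1}$. By \eqref{eq:ls}, Lemma~\ref{lem:eb}, and the preceding estimates,
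\begin{equation}\label{eq:block}
a_{l-1}-a_l\ge ct_l^2,\qquad\dist(a_l,\Psi(S_*))\le Ct_l^\theta,\qquad s_k\le Ct_l\quad\text{for }l\bar m\le k<(l+1)\bar m .
\end{equation}
These constants do not depend on $u_0$ or on the trial values.

(i) Since $\Psi\ge0$, we obtain $t_l\to0$ and $s_k\to0$. By Lemma~\ref{lem:eb}, the $L^1$-distance from $u_k$ to the finite set $S_*$ tends to zero. Together with $s_k\to0$, this implies that $u_k$ converges in $L^1$ to one point $u^*\in S_*$. The iterates are uniformly bounded, so they converge in every $L^r$, $r<\infty$. For large $k$, estimate \eqref{eq:eb} for $(u_k,w_k)$ holds with this limit $u^*$.

(ii) The numbers $\mathcal E_l:=a_l-\Psi(u^*)$ decrease to zero. For large $l$, \eqref{eq:block} gives
\begin{equation}\label{eq:rec}
\mathcal E_l^{2/\theta}\le C(\mathcal E_{l-1}-\mathcal E_l),\qquad\sum_{k\ge l\bar m}s_k^2\le C\mathcal E_{l-1}.
\end{equation}
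For $\theta=2$, the numbers $\mathcal E_l$ and $s_k$ decay geometrically. The claim follows from $\|u_k-u^*\|\le\sum_{j\ge k}s_j$ and \eqref{eq:eb}.

Let $\theta=4/3$. We treat the recursion as in \cite{AttB}. If $\mathcal E_l\ge\mathcal E_{l-1}/2>0$, then
\[
\mathcal E_l^{-1/2}-\mathcal E_{l-1}^{-1/2}\ge\tfrac12\mathcal E_{l-1}^{-3/2}(\mathcal E_{l-1}-\mathcal E_l)\ge c .
\]
If $0<\mathcal E_l<\mathcal E_{l-1}/2$, the same difference is at least $(\sqrt2-1)\mathcal E_0^{-1/2}$. Hence $\mathcal E_l=O(l^{-2})$, and $\sum_{j\ge k/2}s_j^2=O(k^{-2})$ by \eqref{eq:rec}.

For large $k$, there is thus an index $j\in[k/2,k)$ with $s_j\le Ck^{-3/2}$. By \eqref{eq:eb}, $\|u_{j+1}-u^*\|_1\le C/k$. The iteration acts pointwise and does not change $u_i$ on the set $\{u_i\in P(p_{u_i})\}$. The Cauchy--Schwarz inequality and \eqref{eq:supp} therefore give
\[
\|u_{i+1}-u_i\|_1\le Cs_{i-1}^{1/3}s_i\le Cs_{i-1}^{4/3}.
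\]
By H\"older's inequality,
\[
\|u_k-u_{j+1}\|_1\le Ck^{1/3}\Big(\sum_{i\ge j}s_i^2\Big)^{2/3}\le C/k .
\]
This proves the rate for the iterates. For the values, the upper bound follows from $\Psi(u_k)\le a_{\lceil k/\bar m\rceil}$, and the lower bound from \eqref{eq:val}.

(iii) Suppose that no $u_k$ with $k<l_0\bar m$ is $\eps$-stationary. Set $d_l:=\max\{\eps^\theta,\dist(a_l,\Psi(S_*))\}$. By \eqref{eq:block},
\[
a_{l-1}-a_l\ge c\,d_l^{2/\theta}\qquad\text{for }1\le l\le l_0 .
\]
For $i\ge0$, consider the indices $l\le l_0$ with $2^i\eps^\theta\le d_l<2^{i+1}\eps^\theta$. Their values $a_l$ lie in at most $\#S_*$ intervals of length $2^{i+2}\eps^\theta$, and they have mutual distances of at least $c(2^i\eps^\theta)^{2/\theta}$. The number of these indices is therefore at most
\[
C\big(1+(2^i\eps^\theta)^{1-2/\theta}\big).
\]
Since $\Psi$ is bounded on $\cU$, only $O(\log(1/\eps))$ values of $i$ occur. Summation gives $l_0\le C\log(1/\eps)$ for $\theta=2$ and $l_0\le C\eps^{-2/3}$ for $\theta=4/3$.

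(iv) Since $u^*\ne0$ and $p_{u^*}$ vanishes on $\partial\Omega$, the switching set is not empty. Take one of the boxes from the proof of Lemma~\ref{lem:lin}. In it, $u^*$ jumps between two different constants across a graph that has positive distance from the two corresponding faces. On this box the functions $p_{u_k}$ are uniformly Lipschitz continuous. The scalar proximal map is nonexpansive, so by induction $u_k$ is Lipschitz continuous there with constant at most $Ck$.

At each point of the graph, $u_k$ differs from one of the two constants by at least half of the jump. Hence $|u_k-u^*|\ge c$ on a segment of length $c/k$ of the axis-parallel line that crosses the graph at this point. Integration over these lines gives the first bound. For large $k$, \eqref{eq:eb} then implies $s_k\ge ck^{-3/2}$. The first bound also shows that no $s_k$ vanishes, so the second bound holds for all $k\ge1$.
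\end{proof}

The condition $u^*\ne0$ in (iv) holds whenever the adjoint state of the zero control exceeds $\lambda$ in modulus somewhere. These targets form a nonempty open set, which contains regular targets by Theorem~\ref{thm:generic}. The number of backtracking steps per iteration is bounded, so (iii) also bounds the number of state and adjoint solves.

\section*{Conclusion}
For an open and dense set of targets in $L^q(\Omega)$, the sparse elliptic problem \eqref{E} has finitely many stationary points, and all of them are nondegenerate, with or without a Tikhonov term. For these targets, the structural assumption and quadratic growth at local minimizers need not be assumed. Nonmonotone FBS converges strongly from every feasible initial control. The rate is R-linear for $\sigma>0$ and $O(1/k)$ in $L^1$ for $\sigma=0$, and the latter order cannot be improved.

The result is topological. It does not decide whether a given target is regular, and the constants are not uniform in the target. We do not claim that the limit of the iterates is a local minimizer. The proof uses $\lambda>0$ to keep the switching sets away from the boundary, and it does not cover the parabolic model problem of \cite{AB}.

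\appendix
\section{Appendix}\label{app}

\subsection{Proof of Lemma~\ref{lem:3d}}\label{app:3d}
The first step is the moment method for occupation measures of locally nondeterministic Gaussian processes, which goes back to Berman \cite{Berman}. In this proof, vectors carry the maximum norm. Let $\beta:=1/14$, let $\mathsf B^1,\mathsf B^2,\mathsf B^3$ be independent Brownian motions, and define
\[
\phi_i(t):=\int_0^t(t-s)^{1/2+\beta}\,d\mathsf B^i_s,\qquad w(x):=\sum_{i=1}^3\int_0^{x_i}\phi_i(t)\,dt .
\]
The derivative $\phi_i'$ is a multiple of a Riemann--Liouville process with Hurst index $\beta$. So $w\in C^{2,\beta/2}([0,1]^3)$ almost surely.

\emph{Step 1: Affine perturbations of $\nabla w$.} For a deterministic affine map $V\colon\R^3\to\R^3$, let
\[
m_r(V):=|\{x\in[0,1]^3:|\nabla w(x)+V(x)|\le r\}|.
\]
Given the past up to time $t'<t$, the variable $\phi_i(t)$ is Gaussian with variance $c(t-t')^{2+2\beta}$. Let $0=t_0<t_1<\dots<t_k$. By successive conditioning, the probability that each $\phi_i(t_j)$, $j=1,\dots,k$, lies in a prescribed interval of length $2r$ is at most
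\[
\prod_{j=1}^k\min\{1,Cr(t_j-t_{j-1})^{-1-\beta}\}.
\]
This bound does not depend on the intervals. We write $\mathbb E\,m_r(V)^k$ as an integral over $k$ points of the cube and use the independence of the $\phi_i$. The resulting bound factorizes over the three coordinates, and
\[
\mathbb E\,m_r(V)^k\le\Big(k!\Big(\int_0^\infty\min\{1,Crt^{-1-\beta}\}\,dt\Big)^k\Big)^3\le C_kr^{3k/(1+\beta)} .
\]
Let $R\in\N$ and $r=2^{-j}$. The affine maps with coefficients bounded by $R$ have an $r$-net, in the uniform norm on the cube, with at most $C_Rr^{-12}$ elements. We have $3/(1+\beta)>3-3\beta$. By Markov's inequality with large $k$, the probability that $m_{2r}(V)>r^{3-3\beta}$ for some $V$ in the net is $O(r)$. By the Borel--Cantelli lemma, we can fix a realization of $w$ such that, for every $R$,
\begin{equation}\label{eq:aff}
m_r(V)\le C_Rr^{3-3\beta}\qquad\text{for all }r>0\text{ and all affine }V\text{ with coefficients bounded by }R .
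\end{equation}

\emph{Step 2: Smooth perturbations.} Let $v\in C^3([0,1]^3)$ and $p:=w+v$. Let $N_j$ be the number of closed dyadic cubes of side $2^{-j}$ that meet $\{|\nabla p|\le2^{-j}\}$. Each of them lies in a cube $Q$ that is counted by $N_{\lceil j/2\rceil}$. On $Q$, the field $\nabla v$ differs by at most $C2^{-j}$ from an affine map $V$ with bounded coefficients. Since $\nabla p$ is Lipschitz continuous, the counted subcubes of $Q$ lie in $\{|\nabla w+V|\le C2^{-j}\}$. Thus \eqref{eq:aff} gives
\[
N_j\le C2^{3\beta j}N_{\lceil j/2\rceil}.
\]
After $O(\log j)$ iterations of this inequality, we obtain
\[
N_j\le2^{6\beta j+O(\log j)}\le C2^{7\beta j}=C2^{j/2}.
\]
In particular, $\{\nabla p=0\}$ is a null set.

\emph{Step 3: Sublevel sets.} For $r=2^{-j}$, the set $\{r/2<|\nabla p|\le r\}$ is covered by $CN_j$ cubes of side $cr$, on each of which one partial derivative of $p$ has modulus at least $r/4$. Each of these cubes meets $\{|p-\ell|\le t\}$ in a set of measure at most $Crt$. In the same way, the region $\{|\nabla p|>1\}$ contributes at most $Ct$. Hence
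\[
|\{|p-\ell|\le t\}|\le Ct\Big(1+\sum_{j\ge0}2^{-j}N_j\Big)\le Ct . \eqno\qed
\]

\subsection{Proof of Lemma~\ref{lem:2d}}\label{app:2d}
\emph{Step 1: Uniform bounds.} We have $\|w\|_{C^{2,1/2}}\le CNh^{1/2}$. For given $N$, we take $h$ so small that this norm is at most $1$ and that all cells meeting $\overline\Omega_0$ lie in $\Omega_1$. In Steps 1 and 2, the constants $C$ are independent of $N$, $h$, and the pair in $X(\cZ)$.

By the Schauder estimates, $p$ is bounded in $C^{2,1/2}$ on compact subsets of $\Omega_2$. The function $v:=p-w$ solves \eqref{eq:v}, so it is bounded in $C^{3,1/2}(\overline\Omega_1)$. We apply $\Delta$ to \eqref{eq:v} and insert $\kappa\Delta y=f(y)-u$. Since $f\in C^4$, this gives
\begin{equation}\label{eq:bih}
\Delta^2v=\varphi:=\varphi_1u+\varphi_2\quad\text{in }\Omega_1,\qquad\|\varphi_1\|_{C^{0,1/2}(\overline\Omega_1)}+\|\varphi_2\|_{C^{0,1/2}(\overline\Omega_1)}\le C .
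\end{equation}
On each cell, $w$ is a cubic polynomial with cubic part $\frac N6(\pm x_1^3\pm x_2^3)$. For large $N$, we therefore have $|\partial_i^3p|\ge1$ on each cell in $\Omega_1$, for $i=1,2$.

\emph{Step 2: Flat points.} We show that, if $N$ is large, each flat point $x^0$, with level $\ell$, satisfies
\begin{equation}\label{eq:loj}
|\nabla p(x)|^2+|p(x)-\ell|\ge c|x-x^0|^4\qquad\text{near }x^0 .
\end{equation}
Here $c>0$ may depend on $p$ and $x^0$. We translate $x^0$ to the origin and suppose that \eqref{eq:loj} fails. Then there are points $x^j\to0$ in one cell $Q$ such that, with $r_j:=|x^j|>0$,
\[
\nabla p(x^j)=o(r_j^2),\qquad p(x^j)-\ell=o(r_j^4),\qquad x^j/r_j\to\mathbf e .
\]
On $Q$ we write
\[
p(x)-\ell=\tfrac12x^\top D^2p(0)x+T(x)+\rho(x),
\]
where $T$ is a cubic form and $\rho$ is the remainder of the third-order Taylor expansion of $v$ at $0$. Then $\nabla\rho(x)=o(|x|^2)$. For large $N$, we have $|\nabla T|\ge N/4$ on the unit circle.

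It follows that $D^2p(0)x^j/r_j^2\to-\nabla T(\mathbf e)\ne0$. So $D^2p(0)$ is not zero, and it annihilates $\mathbf e$. With a unit vector $\mathbf n\perp\mathbf e$, we can thus write
\[
D^2p(0)=b_0\,\mathbf n\mathbf n^\top,\qquad\nabla T(\mathbf e)=a_0\,\mathbf n,\qquad0<|b_0|\le C,\quad|a_0|\ge N/4 .
\]
Moreover, $\mathbf n\cdot x^j/r_j^2\to-a_0/b_0$, and $T(\mathbf e)=\frac13\mathbf e\cdot\nabla T(\mathbf e)=0$. Hence
\[
\tfrac12b_0(\mathbf n\cdot x^j)^2+T(x^j)=\Big(\frac{a_0^2}{2b_0}-\frac{a_0^2}{b_0}+o(1)\Big)r_j^4 .
\]
Since $p(x^j)-\ell=o(r_j^4)$, we conclude that
\begin{equation}\label{eq:low}
\lim_{j\to\infty}\frac{|\rho(x^j)|}{r_j^4}=\frac{a_0^2}{2|b_0|}\ge\frac N{32}\,\Theta,\qquad\Theta:=\frac N{|b_0|}.
\end{equation}
For large $N$ we have $\Theta\ge1$.

We now bound $\rho$ from above. Boundedness of $\Delta^2v$ does not suffice for this, and we use that $u$ is almost constant near the origin. Fix a radius $r_0\le1$, independent of $N$, $h$, and the pair, such that the ball $B_{r_0}$ around the flat point lies in $\Omega_1$ and $|p-\ell|<\lambda$ on it. On this ball, $D^2p$ is Lipschitz continuous with constant $CN$. Thus
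\[
|p(x)-\ell-\tfrac12b_0(\mathbf n\cdot x)^2|\le CN|x|^3 .
\]
For $r\le r_0$, the function $p-\ell$ therefore has the sign of $b_0$ on $B_r$ outside the strip $|\mathbf n\cdot x|\le C\Theta^{1/2}r^{3/2}$. If $\sigma=0$, then $u$ equals a constant $u^\circ$ there. If $\sigma>0$, then $u$ is Lipschitz continuous with constant $C$, and we set $u^\circ:=u(0)$. In both cases, \eqref{eq:bih} shows that $\varphi^\circ:=\varphi_1(0)u^\circ+\varphi_2(0)$ satisfies $\int_{B_r}|\varphi-\varphi^\circ|\le C\Theta^{1/2}r^{5/2}$. Summation over dyadic annuli gives
\begin{equation}\label{eq:dini}
\int_{B_{r_0}}|\varphi(x')-\varphi^\circ|\,|x'|^{-2}\,dx'\le C\Theta^{1/2}.
\end{equation}

Let $\mathsf E(x):=|x|^2\log|x|/(8\pi)$ be the fundamental solution of $\Delta^2$. We decompose
\[
v=\mathsf E*\big((\varphi-\varphi^\circ)\mathbf 1_{B_{r_0}}\big)+v^\circ .
\]
The function $v^\circ$ is bounded and satisfies $\Delta^2v^\circ=\varphi^\circ$ on $B_{r_0}$. So $|D^4v^\circ|\le C$ on $B_{r_0/2}$. The derivatives of $\mathsf E$ up to order three are locally integrable. The Taylor remainder of the convolution is therefore the integral of $\varphi-\varphi^\circ$ against the kernel
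\[
\mathsf K(x,x'):=\mathsf E(x-x')-\sum_{|\iota|\le3}\partial^\iota\mathsf E(-x')\,\frac{x^\iota}{\iota!}.
\]
This kernel is jointly homogeneous of degree two, because rescaling changes $\mathsf E$ only by a factor and by a quadratic polynomial. For $|x|=1$, it is bounded by $C|x'|^{-2}$ if $|x'|\ge2$, and by $C|x'|^{-1}$ if $|x'|\le2$. Hence $|\mathsf K(x,x')|\le C|x|^4|x'|^{-2}$. Together with \eqref{eq:dini}, this yields
\[
|\rho(x)|\le C\Theta^{1/2}|x|^4\le C\Theta|x|^4\qquad\text{near }0.
\]
For $N>32C$ this contradicts \eqref{eq:low}. We fix such an $N$, and \eqref{eq:loj} is proved.

\emph{Step 3: Thinness.} Constants may now depend on $p$ and $h$. By \eqref{eq:loj}, the compact set $Z$ of flat points is discrete, and hence finite. Since $|\partial_i^3p|\ge1$, estimate \eqref{eq:sub} applies on each cell. Outside small balls around the points of $Z$, we have $\dist(p,\Lambda)+|\nabla p|\ge c$. By \eqref{eq:Om0} and \eqref{eq:sub}, the set $\{\dist(p,\Lambda)\le t\}$ has measure at most $Ct$ there.

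Let $x^0\in Z$ have level $\ell$, and let $A_r:=\{r\le|x-x^0|\le2r\}$ for small $r$. On $A_r$ we have $\dist(p,\Lambda)=|p-\ell|$. If $t\le cr^4/2$, with $c$ from \eqref{eq:loj}, then \eqref{eq:loj} and \eqref{eq:sub} give
\[
|A_r\cap\{|p-\ell|\le t\}|\le Ct/r .
\]
For larger $t$ we use the classical fact that $|\{|\psi|\le t\}|\le Ct^{1/3}$ if $|\psi'''|\ge1$ on an interval, see \cite{CCW}. It gives the bound $Crt^{1/3}\le Ctr^{-5/3}$. Thus $|A_r\cap\{|p-\ell|\le t\}|\le Ctr^{-5/3}$ for all $t>0$. Since $\varrho\le(2r)^{9/10}$ on $A_r$, we obtain
\[
\int_{A_r\cap\{\dist(p,\Lambda)\le t\varrho\}}\varrho\,dx\le Ct\,r^{9/5-5/3}=Ct\,r^{2/15}.
\]
Summation over dyadic $r$ and over $Z$ shows that $p$ is thin. \qed

\end{document}
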